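# Infinite Prediction Error and Unavoidable Bias in the Dual Power Transformed Fay-Herriot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of prediction in the Fay-Herriot model with an estimated dual power transformation. Suppose that the transformation parameter $\lambda$ is estimated without an upper bound, by maximum likelihood or by a positive root of the equation of Sugasawa and Kubokawa. Then the empirical best linear unbiased predictor (EBLUP) has no finite moment of positive order. This holds at every parameter value, provided there are $m\ge p+2$ areas for $p$ regressors and no area has leverage one.

For maximum likelihood over a bounded interval, a bounded regular design and an interior true parameter with $\lambda=\lambda_0$, the critical length of the interval is $\lambda_0m\log m/\log\log m$. The second-order approximation of the mean squared error (MSE) holds below this length, and the MSE diverges above it. A lower bound for arbitrary predictors has the same constant. Finally, for every $m$, every predictor for an area with nonzero covariate vector is biased almost everywhere that its bias exists. So is every estimator of the MSE of any predictor.

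## 1 Introduction

The model of Fay and Herriot (1979) is the basic area-level model of small area estimation, and its EBLUP is well understood. It is exactly unbiased (Kackar and Harville, 1981), and its MSE is finite under very mild conditions (Jiang, 2000). The MSE has a second-order approximation as the number $m$ of areas grows (Prasad and Rao, 1990; Das, Jiang and Rao, 2004).

For positive data, Sugasawa and Kubokawa (2015) applied this model after the dual power transformation of Yang (2006), whose parameter $\lambda\ge0$ is estimated. Their Theorem 1 approximates the MSE of the EBLUP up to $O(m^{-3/2})$, and their Theorem 2 gives an MSE estimator with bias of that order. We ask two questions about these results. Over how large a range may $\lambda$ be estimated if the approximation is to hold? Can a better procedure remove the remaining biases?

Estimating a Box-Cox parameter is known to inflate asymptotic variances on the transformed scale (Bickel and Doksum, 1981). Xu and Cormode (2025) show that tightly clustered data drive the Box-Cox estimate to extreme values and cause numerical overflow. Our examples also use clustered data. In small area theory, estimators are often truncated in proofs (Das *et al.*, 2004), and this is regarded as a purely theoretical device (Li, Zhang and Jiang, 2026). For the present model, Sugasawa and Kubokawa (2017) suggest searching over a moderately long interval. To our knowledge, neither the need for such a bound nor its admissible size has been determined.

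Section 2 describes the model and the estimators. In Section 3, we show that the unrestricted EBLUP has infinite MSE with each of the four variance estimators of Sugasawa and Kubokawa (2015). Their MSE approximation therefore fails for this predictor. For maximum likelihood (ML) with a bounded regular design and an interior true parameter, we then find the critical bound on $\lambda$, including its constant.

Section 4 treats arbitrary procedures. Beyond the same critical bound, no predictor with bounded MSE at the true parameter can always find even the order of magnitude of its target. We also show that exact unbiasedness is impossible on any parameter set of positive measure, so restricting the parameters does not help with the second question. The proofs are collected in the Appendix.

## 2 Dual Power Transformed Fay-Herriot Model

For positive data $y_1,\dots,y_m$, put $w_j=\log y_j$. The dual power transformation is
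$$
h_\lambda(w)=\frac{\sinh(\lambda w)}{\lambda}=\int_0^w\cosh(\lambda v)\,dv,\qquad \lambda\ge0 .
$$
The model is
$$
h_\lambda(w_j)=\eta_j+\varepsilon_j,\qquad \eta_j=x_j'\beta+v_j,\qquad j=1,\dots,m,
$$
with independent $v_j\sim N(0,A)$ and $\varepsilon_j\sim N(0,D_j)$. The $x_j\in\mathbb R^p$ and $D_j>0$ are known, and $\theta=(\beta,A,\lambda)\in\mathbb R^p\times[0,\infty)^2$ is unknown. With $\phi$ the standard normal density, the density of the sample is $f_\theta=\prod_jf_{j,\theta}(w_j)$, where
$$
f_{j,\theta}(w)=\frac{\cosh(\lambda w)}{\sqrt{A+D_j}}\,\phi\Bigl(\frac{h_\lambda(w)-x_j'\beta}{\sqrt{A+D_j}}\Bigr).
$$
The target is $\eta_i$ for a fixed area $i$. Its best predictor is
$$
\eta_i^B(\theta)=x_i'\beta+\frac{A}{A+D_i}\{h_\lambda(w_i)-x_i'\beta\},
$$
and every statistic $T$ satisfies
$$
E_\theta(T-\eta_i)^2=g_{1i}(A)+E_\theta\{T-\eta_i^B(\theta)\}^2,\qquad g_{1i}(A)=\frac{AD_i}{A+D_i}.\tag{1}
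$$

Let $X=(x_1,\dots,x_m)'$, $V=\mathrm{diag}(A+D_j)$ and $\mathbf h=\mathbf h_\lambda=(h_\lambda(w_1),\dots,h_\lambda(w_m))'$. When $X$ has rank $p$, put
$$
M=I-X(X'X)^{-1}X',\qquad P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}.
$$
For given $\lambda$, Sugasawa and Kubokawa (2015) estimate $\beta$ by generalized least squares. Their estimator $\hat A(\lambda)$ solves the Prasad-Rao (PR), Fay-Herriot (FH), ML or restricted ML (REML) equation:
$$
\begin{aligned}
&\text{PR: }\ \mathbf h'M\mathbf h=(m-p)A+\textstyle\sum_jD_jM_{jj},&&\text{FH: }\ \mathbf h'P\mathbf h=m-p,\\
&\text{ML: }\ \mathbf h'P^2\mathbf h=\operatorname{tr}V^{-1},&&\text{REML: }\ \mathbf h'P^2\mathbf h=\operatorname{tr}P .
\end{aligned}\tag{2}
$$
With $P$ evaluated at $\hat A(\lambda)$, their estimator $\hat\lambda$ solves
$$
F(\lambda)=\sum_{j=1}^mw_j\tanh(\lambda w_j)-(\partial_\lambda\mathbf h)'P\mathbf h=0 .\tag{3}
$$
The value $\lambda=0$ solves (3) for every sample, so only positive roots are informative. The EBLUP is $\eta_i^B$ at the estimated parameters, that is,
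$$
\hat\eta_i=h_{\hat\lambda}(w_i)-D_i(P\mathbf h_{\hat\lambda})_i.\tag{4}
$$

We use one set of conditions for fixed $m$ and another for $m\to\infty$.

**Assumption 1.**

- (C.1) $X$ has rank $p\ge1$, and $m\ge p+2$.
- (C.2) $M_{jj}>0$ for every $j$, that is, no area has leverage one.

**Assumption 2.**

- (C.3) $p$ is fixed, the $|x_j|$ are uniformly bounded, and the smallest eigenvalue of $X'X/m$ is bounded away from zero.
- (C.4) $0<\underline D\le D_j\le\overline D$, with bounds free of $m$.
- (C.5) The parameter $\theta_0=(\beta_0,A_0,\lambda_0)$ is fixed, with $A_0>0$ and $\lambda_0>0$.

## 3 Prediction Error of the EBLUP

### 3.1 Unrestricted estimation of $\lambda$

There are samples, of total probability of order $\epsilon^m$, on which all positive roots of (3) are at least of order $1/\epsilon$. On these samples the EBLUP is exponentially large in $1/\epsilon$. This gives our first result.

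**Theorem 1.** *Under Assumption 1, let $\hat A(\lambda)$ be any of the four estimators in (2). Let $\hat\lambda$ be a measurable choice of a positive root of (3) whenever one exists, and define the estimators arbitrarily elsewhere. Then for every $\theta$ and $i$ there is $c>0$ such that*
$$
\Pr{}_\theta(|\hat\eta_i|>u)\ge c(\log u)^{-m}\qquad\text{for all large }u.
$$
*Hence $E_\theta|\hat\eta_i-\eta_i|^r=\infty$ for every $r>0$. The same holds for the unrestricted ML estimator of $\theta$. For PR, FH and REML, there is also positive probability that (3) has no positive root.*

The samples used in the proof are very rare, so the theorem is compatible with the good simulation results reported for this EBLUP. It does show that the quantity those simulations approximate is infinite unless the estimator is modified.

### 3.2 Estimation of $\lambda$ over a bounded interval

Now let $\hat\theta=(\hat\beta,\hat A,\hat\lambda)$ be a measurable maximizer of $f_\theta$ over $\mathbb R^p\times[0,\infty)\times[0,\Lambda_m]$. We call $\hat\eta_i=\eta_i^B(\hat\theta)$ the *truncated EBLUP*. Define
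$$
\Lambda_m^*=\lambda_0\,\frac{m\log m}{\log\log m}.
$$
The first lemma shows that large estimates are negligible below this level.

**Lemma 1.** *Under Assumption 2, suppose that $\limsup\Lambda_m/\Lambda_m^*<1$. Then there is a constant $\Lambda_0>\lambda_0$ such that, for all large $m$,*
$$
E_{\theta_0}\bigl[\{1+h_{\hat\lambda}(w_i)^2\}\,1(\hat\lambda>\Lambda_0)\bigr]\le e^{-m}.
$$

The second lemma describes the profile log-likelihood $\ell_P(\lambda)=\max_{\beta,A}\log f_\theta$ on clustered samples.

**Lemma 2.** *Under (C.3) and (C.4), let $w_j=s_j(t+u_j)$, where $s_j=\pm1$, $t\to\infty$ and $\max_j|u_j|\to0$. Put $\bar u=m^{-1}\sum_ju_j$ and $z_\lambda=(s_je^{\lambda u_j})_{j\le m}$. Fix $c,C>0$. Uniformly over those $\lambda\ge0$ with $cm\le|Mz_\lambda|^2\le|z_\lambda|^2\le Cm$,*
$$
\frac{\ell_P(\lambda)}m=\log\{\lambda\coth(\lambda t)\}+\lambda\bar u-\frac12\log\frac{2\pi e|Mz_\lambda|^2}{m}+O\bigl(\max_j|u_j|+t^{-2}\bigr).
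$$
*Here $\lambda\le\lambda\coth(\lambda t)\le\lambda+1/t$.*

Let $\mathcal I_m$ be the Fisher information of the sample at $\theta_0$, and let $J_i=E_{\theta_0}[\nabla\eta_i^B(\theta_0)\nabla\eta_i^B(\theta_0)']$. The two lemmas lead to a sharp transition.

**Theorem 2.** *Under Assumption 2, let $\mathrm{MSE}_i$ be the MSE of the truncated EBLUP at $\theta_0$.*

*(i) If $\liminf\Lambda_m>\lambda_0$ and $\limsup\Lambda_m/\Lambda_m^*<1$, then*
$$
\mathrm{MSE}_i=g_{1i}(A_0)+\operatorname{tr}(\mathcal I_m^{-1}J_i)+O(m^{-3/2}),
$$
*and the second term is $O(m^{-1})$.*

*(ii) If $\liminf\Lambda_m/\Lambda_m^*>1$, then $\mathrm{MSE}_i\ge\exp(cm\log m)$ for some $c>0$ and all large $m$.*

The trace takes the place of the terms $g_{2i}+\dots+g_{5i}$ of Sugasawa and Kubokawa (2015). For a fixed interval, part (i) is standard likelihood theory. What is new is the range of $\Lambda_m$. For example, $\Lambda_m=m$ works for every $\theta_0$ satisfying (C.5), while $\Lambda_m=m\log m$ works for none. The theorem does not cover $\lambda_0=0$ or the critical case $\Lambda_m/\Lambda_m^*\to1$.

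## 4 Lower Bounds for Arbitrary Procedures

### 4.1 The cost of a finite prediction error

The transition in Theorem 2 comes from the model and is not peculiar to ML. There are parameter values at which $\eta_i$ is exponentially large in $\lambda$, although the likelihood ratio is only polynomially large in $\lambda$.

**Lemma 3.** *Let $\theta_0$ have $\lambda_0>0$. There is a constant $C$, depending only on $\theta_0$ and on bounds for $|x_j|$, $D_j$ and $1/D_j$, with the following property. If $\theta=(\beta,e^{2\lambda t},\lambda)$ with $\lambda\ge C$, $1\le t\le\sqrt\lambda$ and $|\beta|\le e^{\lambda t}$, then for every sample*
$$
f_\theta\le\{C\lambda\exp(Ce^{2\lambda_0t})\}^m f_{\theta_0}.
$$

Write $\log_+=\max(\log,0)$ and put
$$
t_m=\frac1{2\lambda_0}\log\frac{\log m}{\log\log m},\qquad\text{so that}\qquad 2\Lambda_m^*t_m=\{1+o(1)\}\,m\log m.\tag{5}
$$

**Theorem 3.** *(i) Fix $m$ and the design. Let $T$ be a statistic with $E_{\theta_0}|T|^r<\infty$ for some $r>0$ and some $\theta_0$ with $\lambda_0>0$. Then, under $\theta=(0,e^{2\lambda},\lambda)$ with $\lambda\to\infty$,*
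$$
\log_+|T|=O_p(\log\lambda),\qquad\text{whereas}\qquad\log|\eta_i|=\lambda+O_p(1).
$$

*(ii) Under Assumption 2, let $\Lambda_m=\kappa\Lambda_m^*$ for a fixed $\kappa>0$, and let $\theta_m=(0,e^{2\Lambda_mt_m},\Lambda_m)$. If $\kappa>1$, every sequence of predictors $T_m$ with bounded MSE at $\theta_0$ satisfies*
$$
\frac{\log_+|T_m|}{\log|\eta_i|}\le\frac1\kappa+o_p(1)\qquad\text{under }\theta_m.
$$
*If $\kappa<1$, the truncated EBLUP has bounded MSE at $\theta_0$, and for it this ratio tends to one in probability under $\theta_m$.*

Thus any remedy for Theorem 1 must give up accuracy at large $\lambda$. Along the sequences $\theta_m$, plain truncation reaches the best possible constant.

### 4.2 Nonexistence of unbiased procedures

When $\lambda$ is known, as in the log-transformed model, exact unbiasedness is easy. The predictor $h_\lambda(w_i)$ is unbiased and has known MSE $D_i$, and the untruncated PR estimator is unbiased for $A$. We show that all three properties are lost when $\lambda$ is unknown, even if it is known to lie in an arbitrarily short interval.

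Fix $m$ and the design. For a statistic $T$ and a predictor $\tilde\eta_i$, consider the biases
$$
B_1(\theta)=E_\theta(T-\eta_i),\qquad B_2(\theta)=E_\theta T-A,\qquad B_3(\theta)=E_\theta T-E_\theta(\tilde\eta_i-\eta_i)^2 .
$$
A bias *exists* at $\theta$ if the expectations defining it converge absolutely.

Lemma 3 rules out unbiasedness on the whole parameter space. In exponential families, a classical argument by analytic continuation shows that local unbiasedness implies global unbiasedness; see, for example, Kamath *et al.* (2023). That argument is not directly available here, because $f_\theta$ is not integrable for nonreal $\lambda$ with positive real part. The biases do, however, belong to a quasi-analytic class.

**Lemma 4.** *Suppose that $B\in\{B_1,B_2,B_3\}$ exists at a point $\theta_0$ with $\lambda_0>0$. Then it exists on $\Omega=\{\theta:A>0,\ \lambda>\lambda_0\}$. On each closed line segment in $\Omega$ it is infinitely differentiable, and there is $C$ such that its $k$-th derivative along the segment is bounded by $C^{k+1}\{k\log(k+2)\}^k$ for all $k\ge1$.*

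Since $\sum_k1/\{k\log(k+2)\}$ diverges, this is enough for unique continuation.

**Theorem 4.** *For every $m$, every design and all statistics $T$ and $\tilde\eta_i$, the set of $\theta$ at which $B_2$ exists and vanishes has Lebesgue measure zero. The same holds for $B_3$ and, if $x_i\ne0$, for $B_1$.*

In particular, the remainder in a second-order unbiased MSE estimator cannot be made to vanish on any open set, even by changing the predictor. The theorem gives no rate in $m$ for the smallest attainable bias.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Under Assumption 2 they do not depend on $m$. For fixed $m$, take $\underline D=\min_jD_j$ and $\overline D=\max_jD_j$. We write $W=\max_j|w_j|$, $\tau=\mathbf h'M\mathbf h$ and $f_0=f_{\theta_0}$. Three facts are used repeatedly.

First, if $Q'Q=I$ and $QQ'=M$, then $P=Q(Q'VQ)^{-1}Q'$. So $P$ and $M$ have the same null space, the nonzero eigenvalues of $P$ lie in $[(A+\overline D)^{-1},(A+\underline D)^{-1}]$, and $\partial_AP=-P^2$.

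Second, for $\lambda_0>0$,
$$
\exp(-Ce^{2\lambda_0|w|})\le f_{j,\theta_0}(w)\le C\exp(-ce^{2\lambda_0|w|}).\tag{6}
$$

Third, when the likelihood is maximized over $\beta$ and $A\ge0$, its derivative in $A$ is nonpositive at the maximizer. This reads $|P\mathbf h|^2\le\operatorname{tr}V^{-1}$. Since $\mathbf h-X\hat\beta=VP\mathbf h$, it follows from this and (4) that
$$
\tau\le|\mathbf h-X\hat\beta|^2\le Cm(\hat A+\overline D),\qquad|\hat\eta_i-h_{\hat\lambda}(w_i)|\le C\sqrt m.\tag{7}
$$

### A.1 Proof of Theorem 1

Put $\nu=m$ for ML and $\nu=m-p$ for the other estimators, so that $\nu\ge2$.

**The variance estimators.** By (C.2), the range of $M$ lies in no coordinate hyperplane. It therefore contains a vector $k$ with no zero entry. Let $s_j=\operatorname{sign}k_j$, and consider only samples with $s_jw_j>0$ for all $j$ and $W\ge t_0$. For all $\lambda\geq 0$,
$$
\tau\ge(k'\mathbf h)^2/|k|^2\ge c\,h_\lambda(W)^2\ge ct_0^2 .
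$$
Take $t_0$ large. The eigenvalue bounds for $P$ show first that any solution $A\ge0$ of an equation in (2) is comparable to $\tau$, and then that $A=\tau/\nu+O(1)$.

In each equation, the left side minus the right side is positive at $A=0$ and negative for large $A$. Its derivative is negative at every solution. This is clear for PR and FH, and for ML and REML the derivative is $-\nu A^{-2}\{1+O(1/\tau)\}$. Hence $\hat A(\lambda)$ exists, is unique and is smooth in $\lambda$, and
$$
\mathbf h'P\mathbf h=\nu+O(1/\tau),\qquad|P\mathbf h|=O(\tau^{-1/2}).
$$

**The estimating function.** For $\lambda>0$, put
$$
b(w)=w\tanh(\lambda w),\qquad q(w)=w\coth(\lambda w)-\frac1\lambda=\sum_{n\ge1}\frac{2\lambda w^2}{\lambda^2w^2+n^2\pi^2}.
$$
Both functions increase with $|w|$, while $b(w)/w^2$ and $q(w)/w^2$ decrease. We have $\partial_\lambda h_\lambda=qh_\lambda$. Thus $\partial_\lambda\mathbf h=q(W)\mathbf h-d$, where $d_j=\{q(W)-q(w_j)\}h_\lambda(w_j)$, and
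$$
F(\lambda)=\sum_jb(w_j)-\nu q(W)+O\Bigl(\frac{q(W)}{h_\lambda(W)^2}+\frac{|d|}{h_\lambda(W)}\Bigr).\tag{8}
$$
With $x=\lambda W$,
$$
1-\frac{q(W)}{b(W)}=\frac{1/x-2/\sinh(2x)}{\tanh x}\ge\frac c{1+x},\qquad h_\lambda(W)^2\ge cW^2(1+x).
$$
The first inequality holds because the ratio is positive and continuous, tends to $2/3$ at zero, and is asymptotic to $1/x$ at infinity.

Let $0<\epsilon<1$. Suppose that $n$ of the $|w_j|$ lie in $[W-\epsilon,W]$ and the others lie in $(0,\epsilon]$. For the former, $b(w_j)/b(W)$ and $q(w_j)/q(W)$ are at least $1-2\epsilon/W$. For the latter, $|h_\lambda(w_j)|\le(\epsilon/W)h_\lambda(W)$. In both cases $|d_j|\le2(\epsilon/W)q(W)h_\lambda(W)$. After enlarging $t_0$, (8) gives
$$
\frac{F(\lambda)}{b(W)}\ge n-\nu+\frac c{1+\lambda W}-\frac{C\epsilon}W\qquad\text{for all }\lambda>0.\tag{9}
$$
If $\nu=m-p$, take $n=m$ and $\epsilon$ small. Then $F>0$ on $(0,\infty)$ for an open set of samples, which proves the last assertion.

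**Samples with large roots.** Put $t=t_0+1$. Let $E_\epsilon$ be the set of samples such that

- $t-\epsilon/4<s_iw_i<t$;
- $t-\epsilon<s_jw_j<t-\epsilon/2$ for $\nu-1$ other fixed indices;
- $0<s_jw_j<\epsilon/(4m)$ for the remaining indices.

Since $f_\theta$ is positive and continuous, $\Pr_\theta(E_\epsilon)\ge c\epsilon^m$. On $E_\epsilon$ with $\epsilon$ small, (9) with $n=\nu$ gives $F>0$ on $(0,c/\epsilon]$. Only area $i$ attains $W$, so the remainder in (8) vanishes as $\lambda\to\infty$. Consequently
$$
\lim_{\lambda\to\infty}F(\lambda)=\sum_j|w_j|-\nu W\le-\frac{(\nu-1)\epsilon}4+\frac{(m-\nu)\epsilon}{4m}<0 .
$$
Positive roots therefore exist, and all of them exceed $c/\epsilon$. For ML we have $F=\ell_P'$, so the global maximizer exists and is one of these roots.

By (4), $|\hat\eta_i|\ge h_{\hat\lambda}(W)-C>e^{c/\epsilon}$ on $E_\epsilon$ for small $\epsilon$. Taking $\epsilon=c/\log u$ proves the tail bound. Since $\eta_i$ has all moments, $E_\theta|\hat\eta_i-\eta_i|^r=\infty$. $\square$

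### A.2 Proof of Lemma 1

Choose $\epsilon>0$ with $\Lambda_m\le(1-\epsilon)\Lambda_m^*$ for large $m$. Then choose $\alpha\in(0,1/4)$ with $(1+\alpha/2)(1-\epsilon)\le1-2\alpha$. The constants below do not depend on $\Lambda_0>\max(2,\lambda_0)$.

We bound the expectation through a fractional power of the likelihood, in the spirit of Ibragimov and Has'minskii (1981). For $\vartheta=(\beta,\sigma,\lambda)$, put
$$
g_\vartheta=\prod_j\frac{\cosh(\lambda w_j)}\sigma\,\phi\Bigl(\frac{h_\lambda(w_j)-x_j'\beta}\sigma\Bigr),\qquad\rho=1+\frac{|\beta|}\sigma,\qquad d\pi=\sigma^{-p-1}d\beta\,d\sigma\,d\lambda .
$$

**A neighborhood of the maximizer.** Fix a sample with $\hat\lambda>\Lambda_0$. Put $\hat\sigma^2=\hat A+\overline D$ and $\hat\rho=1+|\hat\beta|/\hat\sigma$. By (7), $|\mathbf h_{\hat\lambda}|\le C\sqrt m\,\hat\sigma\hat\rho$. Let $N$ be the set of $\vartheta$ with
$$
|\beta-\hat\beta|\le\hat\sigma,\qquad\hat\sigma\le\sigma\le2\hat\sigma,\qquad0\le\hat\lambda-\lambda\le\frac1{(1+W)\hat\rho}.
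$$
Then $\pi(N)=c/\{(1+W)\hat\rho\}$, and $\hat\rho\le2\rho$ on $N$.

The derivatives in $\lambda$ of $\log|h_\lambda(w_j)|$ and $\log\cosh(\lambda w_j)$ lie in $[0,W]$. Hence on $N$ we have $|\mathbf h_\lambda-\mathbf h_{\hat\lambda}|\le C\sqrt m\,\sigma$ and $\cosh(\hat\lambda w_j)\le e\cosh(\lambda w_j)$. With (7), the first bound gives $|\mathbf h_\lambda-X\beta|^2\le Cm\sigma^2$. Therefore, on $N$,
$$
f_0\le f_{\hat\theta}\le C^mg_\vartheta\le C^m\sigma^{-m}e^{\lambda\sum_j|w_j|},\qquad1+h_{\hat\lambda}(w_i)^2\le Cm\sigma^2\rho^2.\tag{10}
$$

Put $\gamma=(2+\alpha)\lambda/m$. Using (10) to bound both $\sigma^{2+\alpha}$ and $f_0^\alpha$, we get
$$
\sigma^2f_0\le C^m\sigma^{-\alpha}f_0^{\,1-\alpha-(2+\alpha)/m}\,e^{\gamma\sum_j|w_j|}\,g_\vartheta^\alpha .
$$
The exponent of $f_0$ exceeds $1/2$ for large $m$. Average over $N$, and use (6) and $1+W\le\prod_j(1+|w_j|)$. This gives
$$
\{1+h_{\hat\lambda}(w_i)^2\}f_0\le C^m\int_N\rho^3\sigma^{-\alpha}\Psi(\lambda)^mg_\vartheta^\alpha\,d\pi,\tag{11}
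$$
where
$$
\log\Psi(\lambda)=\sup_{v\ge0}(\gamma v-ce^{2\lambda_0v})\le\frac\gamma{2\lambda_0}\log_+(C\gamma).
$$
In (11), enlarge $N$ to the nonrandom set $\{\sigma^2\ge\overline D,\ \Lambda_0-1\le\lambda\le\Lambda_m\}$.

**Integration.** In the $j$-th factor of $g_\vartheta^\alpha$, substitute $\xi=\{h_\lambda(w_j)-x_j'\beta\}/\sigma$. Since $\cosh(\lambda w)\ge\lambda|h_\lambda(w)|$, the integral of this factor over $w_j$ is at most
$$
\lambda^{-(1-\alpha)}\int\frac{\phi(\xi)^\alpha\,d\xi}{|\xi+x_j'\beta/\sigma|^{1-\alpha}}\le C\{\lambda(1+|x_j'\beta|/\sigma)\}^{-(1-\alpha)} .
$$
By (C.3), at least $cm$ indices satisfy $|x_j'\beta|\ge c|\beta|$. So for large $m$,
$$
\int g_\vartheta^\alpha\,dw\le C^m\lambda^{-(1-\alpha)m}\rho^{-p-4}.
$$
The integral of $\rho^{-p-1}\sigma^{-p-1-\alpha}$ over $\beta\in\mathbb R^p$ and $\sigma^2\ge\overline D$ is finite. The expectation in the lemma is thus at most
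$$
\int_{\Lambda_0-1}^{\Lambda_m}\{C\lambda^{-(1-\alpha)}\Psi(\lambda)\}^m\,d\lambda .
$$
For $\lambda\le m$, $\Psi$ is bounded, so this range contributes at most $e^{-2m}$ if $\Lambda_0$ is large enough. For $m\le\lambda\le\Lambda_m$ and large $m$,
$$
\log\Psi(\lambda)\le(1+\alpha/2)(1-\epsilon)\log m\le(1-2\alpha)\log m .
$$
This range contributes at most $\Lambda_m(Cm^{-\alpha})^m\le e^{-2m}$. $\square$

### A.3 Proof of Lemma 2

We first show that
$$
\frac{\ell_P(\lambda)}m=\frac1m\sum_j\log\cosh(\lambda w_j)-\frac12\log\frac{2\pi e\tau}m+O\Bigl(\frac m\tau\Bigr).\tag{12}
$$
The lower bound follows by taking $A=\tau/m$. For the upper bound, let $a=\hat A+\overline D$ at the maximizer. By (7), $a\ge c\tau/m$, so $\log(\hat A+D_j)\ge\log a-Cm/\tau$. Also $\mathbf h'P\mathbf h\ge\tau/a$ and $\log a+\tau/(ma)\ge\log(\tau/m)+1$. This proves (12).

For $w>0$, the derivatives in $w$ of $\log h_\lambda(w)$ and $\log\cosh(\lambda w)$ differ from $\lambda$ by at most $1/w$. Hence, uniformly in $\lambda$,
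$$
h_\lambda(w_j)=h_\lambda(t)s_je^{\lambda u_j}\{1+O(|u_j|)\},\qquad\cosh(\lambda w_j)=\cosh(\lambda t)e^{\lambda u_j}\{1+O(|u_j|)\}.
$$
The condition on $z_\lambda$ gives $\tau=h_\lambda(t)^2|Mz_\lambda|^2\{1+O(\max_j|u_j|)\}\ge cmt^2$. Substitution into (12) proves the lemma. $\square$

### A.4 Proof of Theorem 2

**Part (i).** Write $\ell=\sum_j\ell_j=\log f_\theta$. On a compact parameter set, each derivative of $\ell_j$ and of $\eta_j^B$ is bounded by $Ce^{C|w_j|}$. By (6), this bound has moments of all orders, uniformly in $j$.

Let $G=\{\hat\lambda\le\Lambda_0,\ |\mathbf h_{\Lambda_0}|^2\le C_0m\}$ with $C_0$ large. Lemma 1 and the Marcinkiewicz-Zygmund inequality give $\Pr(G^c)=O(m^{-r})$ for every $r$. On $\{\hat\lambda\le\Lambda_0\}$, (7) gives $|\hat\eta_i|\le|h_{\Lambda_0}(w_i)|+C\sqrt m$. Using the Cauchy-Schwarz inequality there, and (7) with Lemma 1 on the complement, we obtain
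$$
E\bigl[\{\hat\eta_i-\eta_i^B(\theta_0)\}^2\,1(G^c)\bigr]=O(m^{-2}).\tag{13}
$$
On $G$, either $\hat A=0$ or the ML equation in (2) holds, so $\hat A\le C$. Then (7) and (C.3) give $|\hat\beta|\le C$. Thus on $G$ the estimator $\hat\theta$ lies in a fixed compact box $K$ containing $\theta_0$.

A single area identifies $(x_j'\beta,A,\lambda)$. Indeed, equality of two laws forces $h_\lambda$ to be an affine function of $h_{\lambda_0}$, and the Taylor coefficients at zero then give $\lambda=\lambda_0$. The information for these three parameters is nonsingular. To see this, put $z=h_{\lambda_0}(w_j)$. The first two scores are polynomials in $z$ of degrees one and two, while the third grows like $z^2\log|z|$.

By compactness, the Kullback-Leibler divergence for area $j$ is therefore at least
$$
c\bigl[\{x_j'(\beta-\beta_0)\}^2+(A-A_0)^2+(\lambda-\lambda_0)^2\bigr]\qquad\text{on }K.
$$
Summing over $j$ gives $E\{\ell(\theta_0)-\ell(\theta)\}\ge cm|\theta-\theta_0|^2$ and $\mathcal I_m\ge cmI$.

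Put $R=\sup_K|\nabla(\ell-E\ell)|$. For $r>p+2$, Sobolev's inequality gives $\sup_K|g|^r\le C\int_K(|g|^r+|\nabla g|^r)$ for smooth $g$. Together with the Marcinkiewicz-Zygmund inequality, it shows that $R=O(\sqrt m)$ in every $L^r$. On $G$,
$$
0\le\ell(\hat\theta)-\ell(\theta_0)\le-cm|\hat\theta-\theta_0|^2+R|\hat\theta-\theta_0|,
$$
so $(\hat\theta-\theta_0)1(G)=O(m^{-1/2})$ in every $L^r$.

We may now add the condition $|\hat\theta-\theta_0|\le\delta$ to $G$ without affecting (13) or the bound on $\Pr(G^c)$. For small fixed $\delta$, the maximizer is then interior, so $\nabla\ell(\hat\theta)=0$. Taylor's formula gives, on $G$,
$$
\hat\theta-\theta_0=\mathcal I_m^{-1}S+O(m^{-1}),\qquad\hat\eta_i-\eta_i^B(\theta_0)=\nabla\eta_i^B(\theta_0)'\mathcal I_m^{-1}S+O(m^{-1}).
$$
Here $S=\sum_{j\ne i}\nabla\ell_j(\theta_0)$, and the remainders, which absorb the $i$-th score, hold in every $L^r$. The vector $S$ is centered, independent of $w_i$, and has covariance $\mathcal I_m+O(1)$. Squaring, taking expectations and using (1) and (13) proves (i).

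**Part (ii).** Fix $\kappa>1$ such that $\Lambda=\kappa\Lambda_m^*\le\Lambda_m$ for large $m$, and fix $a\in(1/\kappa,1)$. The average of $|Ms|^2$ over $s\in\{\pm1\}^m$ is $m-p$, so we can choose $s$ with $|Ms|^2\ge m-p$.

Consider the event that $w_j=s_j(t_m+u_j)$ with $0\le u_j\le\delta/\Lambda$ for all $j$. By (5) and (6), its probability is at least
$$
(\delta/\Lambda)^m\exp(-Cme^{2\lambda_0t_m})=\exp[-\{1+o(1)\}m\log m].
$$
On this event, $|z_\lambda-s|\le2\delta\sqrt m$ for $\lambda\le\Lambda$. For small fixed $\delta$, Lemma 2 gives
$$
\sup_{\lambda\le a\Lambda}\frac{\ell_P(\lambda)-\ell_P(\Lambda)}m\le\log a+O(\delta)+o(1)<0 .
$$
Hence $\hat\lambda>a\Lambda$. By (5) and (7), $\hat\eta_i^2\ge\exp[\{a\kappa+o(1)\}m\log m]$ on the event. Since $a\kappa>1$ and $E\eta_i^2$ is bounded, (ii) follows. $\square$

### A.5 Proof of Lemma 3

Put $\sigma^2=e^{2\lambda t}+D_j$ and $\xi=h_\lambda(w)/\sigma$. We have $|x_j'\beta|\le C\sigma$ and $\cosh(\lambda w)/\sigma\le1+\lambda|\xi|$. Hence
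$$
f_{j,\theta}(w)\le C\lambda e^{-\xi^2/8}.
$$
If $|w|\le t+1$, then (6) gives $f_{j,\theta}/f_{j,\theta_0}\le C\lambda\exp(Ce^{2\lambda_0t})$. If $|w|=t+v$ with $v\ge1$, then for large $\lambda$ and $t\le\sqrt\lambda$,
$$
\xi^2/8\ge c\lambda^{-2}e^{2\lambda v}\ge e^{\lambda v}\ge Ce^{2\lambda_0(t+v)}\ge-\log f_{j,\theta_0}(w).
$$
In this case the ratio is at most $C\lambda$. Multiplying over $j$ proves the lemma. $\square$

### A.6 Proof of Theorem 3

**Lower bounds.** In (i), Lemma 3 with $t=1$ gives $E_\theta|T|^r\le C\lambda^m$. The claim follows from Markov's inequality and $\eta_i\sim N(0,e^{2\lambda})$.

In (ii), $E_{\theta_0}T_m^2$ is bounded, so Lemma 3 and (5) give $E_{\theta_m}T_m^2\le\exp[\{1+o(1)\}m\log m]$. Thus $\log_+|T_m|\le\{1/2+o_p(1)\}m\log m$, while
$$
\log|\eta_i|=\Lambda_mt_m+O_p(1)=\{\kappa/2+o_p(1)\}m\log m .
$$

**Attainment.** Let $\kappa<1$ and write $\Lambda=\Lambda_m$. The MSE at $\theta_0$ is bounded by Theorem 2. Under $\theta_m$, we have $h_\Lambda(w_j)=(e^{2\Lambda t_m}+D_j)^{1/2}\xi_j$ with independent standard normal $\xi_j$. With probability tending to one, $m^{-2}\le|\xi_j|\le m$ for all $j$. The sample then has the form in Lemma 2, with
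$$
s_j=\operatorname{sign}\xi_j,\qquad t=t_m+\frac{\log(2\Lambda)}\Lambda,\qquad u_j=\frac{\log|\xi_j|+o(1)}\Lambda
$$
uniformly in $j$.

For $a\in[0,1]$, the entries of $z_{a\Lambda}$ are $s_j|\xi_j|^a\{1+o(1)\}$. Let $\xi$ be standard normal. The uniform law of large numbers gives $|z_{a\Lambda}|^2/m\to E|\xi|^{2a}$ and $X'z_{a\Lambda}/m\to0$ in probability, uniformly in $a$. By Lemma 2, up to a term free of $a$,
$$
\ell_P(a\Lambda)/m=\log\{a+O(1/\Lambda)\}+aE\log|\xi|-\tfrac12\log E|\xi|^{2a}+o_p(1).
$$
The limit is strictly concave on $(0,1]$ and tends to $-\infty$ at zero. Its derivative at $a=1$ is $1+E\log|\xi|-E[\xi^2\log|\xi|]$, which vanishes by integration by parts. Hence $\hat\lambda/\Lambda\to1$ in probability, and (7) gives $\log|\hat\eta_i|=\{1+o_p(1)\}\Lambda t_m$. $\square$

### A.7 Proof of Lemma 4

By (1), $B(\theta)=\int H_\theta f_\theta\,dw$, where $H_\theta$ is respectively
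$$
T-x_i'\beta,\qquad T-A,\qquad T-g_{1i}(A)-\{\tilde\eta_i-\eta_i^B(\theta)\}^2 .
$$
Put $U=1+|T|$ in the first two cases and $U=1+|T|+\tilde\eta_i^2$ in the third. Then $\int Uf_0\,dw<\infty$.

Fix a closed segment in $\Omega$, and let $\lambda_1>\lambda_0$ be the smallest value of $\lambda$ on it. For a fixed sample and a point $\theta$ of the segment, consider complex $\theta'$ with $|\theta'-\theta|\le\delta/(1+W)$. If $\delta$ is a small constant, $H_{\theta'}f_{\theta'}$ is holomorphic there. For $|v|\le W$,
$$
|\cosh(\lambda'v)-\cosh(\lambda v)|\le(e^\delta-1)\cosh(\lambda v).
$$
Integrating gives $h_{\lambda'}(w_j)=h_\lambda(w_j)\{1+O(\delta)\}$. For small $\delta$, the Gaussian exponent in $f_{j,\theta'}$ therefore has real part at most $C-c\,h_\lambda(w_j)^2$. All other factors are bounded by $U$ times a polynomial in $|\mathbf h_\lambda|$. Hence
$$
|H_{\theta'}f_{\theta'}|\le CU\exp(-c|\mathbf h_\lambda|^2)\le CUf_0\exp(-ce^{2\lambda_1W}),
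$$
where the last step uses (6) and $\lambda_1>\lambda_0$. The same bound holds for each term of $H_\theta$ separately, so $B$ exists on $\Omega$.

By Cauchy's estimate, the $k$-th derivative of $H_\theta f_\theta$ along the segment is bounded by
$$
CUf_0\,k!\,\delta^{-k}\bigl\{(1+W)\exp(-ce^{2\lambda_1W}/k)\bigr\}^k .
$$
If $W\le\lambda_1^{-1}\log(k+2)$, the term in braces is at most $C\log(k+2)$. Otherwise $e^{2\lambda_1W}/k\ge e^{\lambda_1W}$, and the term is at most $C$. We may thus differentiate under the integral, and $k!\le k^k$ gives the stated bound. $\square$

### A.8 Proof of Theorem 4

We use the following form of the Denjoy-Carleman theorem (Hörmander, 1990, Theorem 1.3.8). Let $L_k$ be a positive increasing sequence with $\sum_k1/L_k=\infty$. Suppose that $g$ is smooth on a compact interval and $|g^{(k)}|\le C^{k+1}L_k^k$ for all $k\ge1$. If $g$ and all its derivatives vanish at one point, then $g$ vanishes identically.

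Suppose that the set $Z$ on which $B$ exists and vanishes has positive measure. Choose $\theta_0\in Z$ with $\lambda_0>0$ sufficiently close to the infimum of the positive values of $\lambda$ on $Z$. Then $Z\cap\Omega$ has positive measure, and Lemma 4 applies.

We first find a point of $\Omega$ at which $B\ne0$. Take $\theta=(\beta,e^{2\lambda},\lambda)$, with $\beta=e^\lambda x_i/|x_i|$ for $B_1$ and $\beta=0$ otherwise. Lemma 3 gives $E_\theta|T|\le C\lambda^m$ and, for $B_3$, also $E_\theta\tilde\eta_i^2\le C\lambda^m$. The quantities being estimated are respectively
$$
E_\theta\eta_i=|x_i|e^\lambda,\qquad A=e^{2\lambda},\qquad E_\theta(\tilde\eta_i-\eta_i)^2\ge(e^\lambda-C\lambda^{m/2})^2 .
$$
Each grows exponentially, so $B\ne0$ for large $\lambda$. Call such a point $\theta^*$.

Consider a closed segment in $\Omega$ starting at $\theta^*$. If $B$ had infinitely many zeros on it, Rolle's theorem would make all derivatives vanish at an accumulation point. Lemma 4 and the Denjoy-Carleman theorem with $L_k=k\log(k+2)$ would then give $B(\theta^*)=0$.

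Since $\Omega$ is convex, each ray from $\theta^*$ therefore meets $Z\cap\Omega$ in a countable set. Integration in polar coordinates shows that $Z\cap\Omega$ has measure zero, which is a contradiction. $\square$
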